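# How Many Shift Outliers Can Concentration Remove?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Concentration algorithms for multivariate location and dispersion have been argued to remove a distant cluster of nearly 25% outliers from a single start. We find the exact limit for normal data when the cluster is a shifted copy of the clean distribution. The sample size $n$ tends to infinity with the dimension $p\ge2$ fixed, the shift grows faster than $\log n$, and concentration is iterated to convergence. Below an explicit outlier proportion $\epsilon_p$ every start leads to a clean half set, and above it a contaminated attractor exists. The exact threshold for the DGK estimator is also found. As $p\to\infty$, both thresholds are asymptotic to $a/\sqrt p$, where $a\approx2.08$ for half sample coverage, and larger coverage lowers $a$. Every log-concave distribution has a tolerance of at least this order. For normal data and larger multiples of $1/\sqrt p$, the required number of elemental starts is $\exp[(I+o(1))\sqrt p\,]$ with an explicit $I$. This is far fewer than are needed to draw a clean start.

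**KEY WORDS:** DGK estimator, elemental sets, minimum covariance determinant estimator, shift outliers, thin shell.

## 1 INTRODUCTION

In the *shift outlier model* the cases are

$$x_i=w_i+L_nz_ie_1,\qquad i=1,\dots,n, \tag{1.1}$$

where the $w_i$ are $p\times1$ random vectors with mean zero and identity covariance matrix, and $e_1$ is the first coordinate vector. A case is an *outlier* if $z_i=1$ and is *clean* if $z_i=0$. The algorithms below are affine equivariant, so (1.1) represents any two clusters that differ by a translation of Mahalanobis length $L_n$.

Fix a coverage $c_n\approx\alpha n$. Any set of $c_n$ cases will be called a *half set*, although $\alpha$ need not be $1/2$. Given a *start* $(T,C)$ with $C$ positive definite, a *concentration step* selects the $c_n$ cases with the smallest squared distances

$$D_i^2=(x_i-T)^TC^{-1}(x_i-T),$$

breaking ties by any fixed rule. If $(T,C)$ is the sample mean and covariance matrix of a set $H$, the selected half set is denoted by $H^+$. Iteration ends at an *attractor*, a half set with $H^+=H$. A start *succeeds* if its attractor contains no outliers, and *fails* otherwise.

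The DGK estimator (Devlin, Gnanadesikan and Kettenring 1981) starts from the mean and covariance matrix of all the cases. The FMCD algorithm of Rousseeuw and Van Driessen (1999) approximates the minimum covariance determinant (MCD) estimator of Rousseeuw (1984). In its basic form it draws $K$ *elemental* starts of $p+1$ cases each and returns the attractor with the smallest determinant.

Olive and Hawkins (2005, Section 2) describe the resistance of these algorithms in two ways. The first, from Hawkins and Olive (2002), asks for an 80% chance that some start is clean. It gives the outlier proportion

$$\min\left(1-\alpha,\ 1-[1-0.2^{1/K}]^{1/(p+1)}\right), \tag{1.2}$$

which has order $1/p$ for fixed $K$.

The second is a heuristic for one distant cluster. With fewer than 25% outliers, every half set has a clean majority. Its mean is then nearer to the clean cluster, so each step should discard more outliers, even from a bad start. They suggest that coverage $2n/3$ might raise the figure to 33%, and report that DGK usually separated 20% shift outliers when $p=30$.

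The first description depends strongly on $p$ and the second does not involve $p$ at all. We ask how many shift outliers concentration actually removes.

The closest earlier work is that of Rocke and Woodruff (1996). They observed that, under the classical estimator, the difference between the expected squared distances of shift outliers and clean cases becomes small relative to the spread of these distances as $p$ grows. That comparison underlies Section 3, but it does not determine what iteration achieves. Maronna (1976) and Donoho and Gasko (1992) give upper bounds of order $1/p$ on the breakdown values of M-estimators and of several deletion rules. Those bounds concern the worst possible outliers. Butler, Davies and Jhun (1993) and Cator and Lopuhaä (2012) treat the global MCD minimum, whereas our question concerns the other attractors. Lederman et al. (2026) find spurious fixed points for $k$-means when the dimension is large relative to $n$. The fixed points found here persist as $n\to\infty$. We know of no earlier threshold for concentration under model (1.1).

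Section 2 gives exact thresholds for normal data in each dimension. Section 3 shows that they have order $1/\sqrt p$, extends the lower bound to log-concave data, and finds the exponential rate for the number of elemental starts. Sections 4 and 5 give numerical values and conclusions.

## 2 PROPERTIES OF CONCENTRATION WITH A DISTANT CLUSTER

**Assumption (S):** Model (1.1) holds with $p\ge2$ and iid pairs $(w_i,z_i)$. The vector $w_i$ has a log-concave density and is independent of $z_i\sim$ Bernoulli$(\epsilon)$. Also $L_n/\log n\to\infty$, $c_n/n\to\alpha\in(0,1)$, and $0<\epsilon<\bar\epsilon=\min(\alpha,1-\alpha)$.

**Assumption (N):** Assumption (S) holds and $w_i\sim N_p(0,I)$.

Write $d=p-1$. Let $\Phi$ be the standard normal cdf and $G_d$ the $\chi^2_d$ cdf. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

**Remark 1.** The proofs use the following published results.

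a) Rousseeuw and Van Driessen (1999): For a half set $H$, the covariance determinant of $H^+$ is at most that of $H$. Equality implies that the two sets have the same mean and covariance matrix.

b) Klartag and Lehec (2025, Theorem 1.1): If $y\in\mathbb R^d$ is log-concave with mean zero and identity covariance matrix, then $\mathrm{Var}(|y|^2)\le Cd$ for a universal $C$. Orthogonal projections of $y$ satisfy the same hypotheses in their own dimension. One dimensional projections have densities bounded by 1 (Lovász and Vempala 2007, Lemma 5.5).

c) Anderson (1955): If $y\sim N_d(0,I)$ and $B$ is convex and symmetric about 0, then $P(y\in B+m)\le P(y\in B)$.

d) Carbery and Wright (2001): If $y\sim N_d(0,I)$ and $Q$ is a nonconstant quadratic polynomial, then $P(|Q(y)|\le x\,\mathrm{SD}(Q(y)))\le C\sqrt x$ for $x>0$ and a universal $C$.

e) Laurent and Massart (2000, Lemma 1): If $y\sim N_d(0,I)$ and $A$ is nonzero and positive semidefinite, then $P(y^TAy>2\,\mathrm{tr}A+3\|A\|x)\le e^{-x}$ for $x>0$.

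f) Davidson and Szarek (2001, Theorem II.13): A $d\times k$ matrix of iid $N(0,1)$ entries with $k\le d$ has smallest singular value below $\sqrt d-\sqrt k-x$ with probability at most $e^{-x^2/2}$, for $x>0$.

Let $y_i$ consist of the last $d$ coordinates of $w_i$, and let $\nu$ be its distribution. After the first coordinate is divided by $L_n$, the $i$th case is close to $v_i=(z_i,y_i)$.

The *state* $\theta$ of a distribution on $\{0,1\}\times\mathbb R^d$ is its mean and covariance matrix. A nonsingular state can be written as $(\delta,m_0,m_1,S)$. Here $\delta$ is the outlier fraction, $m_j$ is the mean of $y$ given $z=j$, and $S$ is the pooled within group covariance matrix. Regressing $y$ on $z$ shows that the covariance determinant is $\det\theta=\delta(1-\delta)\det S$, and that

$$D^2(0,y)=\frac{\delta}{1-\delta}+Q_0(y),\qquad D^2(1,y)=\frac{1-\delta}{\delta}+Q_1(y), \tag{2.1}$$

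where $Q_j(y)=(y-m_j)^TS^{-1}(y-m_j)$. So however large the shift, the first coordinate penalizes an outlier by only

$$g(\delta)=\frac1\delta-\frac1{1-\delta}.$$

Following Cator and Lopuhaä (2012), we represent population half sets by trimming functions. A *weight* is a pair of functions $\varphi_0,\varphi_1:\mathbb R^d\to[0,1]$ whose masses $u_j=\int\varphi_j\,d\nu$ satisfy

$$(1-\epsilon)u_0+\epsilon u_1=\alpha. \tag{2.2}$$

Weighting the law of $(z,y)$ by $\varphi_z(y)/\alpha$ gives a state with $\delta=\epsilon u_1/\alpha$. Let $\mathcal M$ be the set of these states. Those with $\delta>0$ are nonsingular.

For a nonsingular state $\theta$, let $\Psi(\theta)$ be the state of the weight $1\{D^2\le r\}$, with $r$ chosen to satisfy (2.2). Primes denote quantities belonging to $\Psi(\theta)$. For a set $H$ of cases, $\theta(H)$ is the state of the $v_i$ with $i\in H$, and $\delta(H)$ is its outlier fraction.

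**Lemma 1** (See appendix for proof). Assume (S).

i) $\mathcal M$ is compact and $\Psi$ is continuous. For nonsingular $\theta\in\mathcal M$, $\det\Psi(\theta)\le\det\theta$, with equality only if $\Psi(\theta)=\theta$.

The remaining statements hold with probability one.

ii) For any half sets $H_n$, the sequence $\theta(H_n)$ is bounded and its limit points lie in $\mathcal M$. For any sets $H_n$ of at least $p+1$ cases, if $\theta(H_n)$ tends to a nonsingular $\theta$ along a subsequence, then $\theta(H_n^+)\to\Psi(\theta)$ along that subsequence.

iii) There is a nonrandom $\delta_c>0$ such that, for large $n$, $H^+$ is clean whenever $H$ is a half set with $\delta(H)\le\delta_c$.

**Remark 2.** Suppose that a strict inequality between continuous functions of $\theta$ and $\Psi(\theta)$ holds for all $\theta\in\mathcal M$ with $\delta$ in a compact subset of $(0,1)$. Applying Lemma 1ii to a subsequence of counterexamples shows that, for large $n$, it holds between $\theta(H)$ and $\theta(H^+)$ for every half set with $\delta(H)$ in that subset. So the inequality applies at all steps and to all starts simultaneously.

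Now assume (N). For $0\le\delta\le\epsilon/\alpha$, define

$$q_0=G_d^{-1}\Big(\frac{\alpha(1-\delta)}{1-\epsilon}\Big),\qquad q_1=G_d^{-1}\Big(\frac{\alpha\delta}{\epsilon}\Big),\qquad \Delta(\delta)=q_0-q_1,$$

$$s(\delta)=\frac{(1-\epsilon)G_{d+2}(q_0)+\epsilon G_{d+2}(q_1)}{\alpha}.$$

The weight $\varphi_j=1\{|y|^2\le q_j\}$ has the *radial* state $\theta_\delta=(\delta,0,0,s(\delta)I)$. The next lemma reduces the problem to radial states. It uses symmetrization of the kind that proves uniqueness of the MCD functional (Butler, Davies and Jhun 1993). Let $\mathrm{cond}\,S$ be the ratio of the largest to the smallest eigenvalue of $S$.

**Lemma 2** (See appendix for proof). Assume (N).

i) Let $\theta$ be nonsingular with $\delta'>0$. If $m_j\ne0$ then $|m_j'|<|m_j|$, and if $m_j=0$ then $m_j'=0$. Suppose that $m_0=m_1=0$. Then $\mathrm{cond}\,S'<\mathrm{cond}\,S$ unless $S$ is a multiple of $I$, in which case $\Psi(\theta)$ is radial.

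ii) If $\theta\in\mathcal M$ has outlier fraction $\delta>0$, then $\det\theta\ge\det\theta_\delta$, with equality only if $\theta=\theta_\delta$.

The thresholds are determined by the function

$$h_\epsilon(\delta)=g(\delta)-\frac{\Delta(\delta)}{s(\delta)},\qquad 0<\delta<\epsilon/\alpha. \tag{2.3}$$

On $[0,\epsilon]$, $\Delta$ decreases strictly to 0. Let $\Delta^{-1}$ be its inverse there, with $\Delta^{-1}(x)=0$ for $x\ge\Delta(0)$. Put $\delta_D(\epsilon)=\Delta^{-1}(g(\epsilon))$. This is the limiting outlier fraction of the first DGK half set.

**Proposition 3** (See appendix for proof). Assume (N).

i) $h_\epsilon$ is the derivative of $\log\det\theta_\delta$, and it tends to $+\infty$ at both ends of its domain.

ii) The nonsingular fixed points of $\Psi$ are exactly the states $\theta_\delta$ with $h_\epsilon(\delta)=0$.

iii) For fixed $\delta$, $h_\epsilon(\delta)$ is strictly decreasing in $\epsilon$. Once $\delta_D(\epsilon)$ is positive, it is strictly increasing in $\epsilon$.

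Define

$$\epsilon_p=\inf\{\epsilon\in(0,\bar\epsilon): h_\epsilon(\delta)\le0\text{ for some }\delta\},$$

$$\epsilon_p^{DGK}=\inf\{\epsilon\in(0,\bar\epsilon): h_\epsilon(\delta)\le0\text{ for some }\delta\le\delta_D(\epsilon)\},$$

where an empty infimum equals $\bar\epsilon$. Thus $\epsilon_p\le\epsilon_p^{DGK}$.

**Theorem 4** (See appendix for proof). Assume (N). With probability one, the following hold for all large $n$.

i) If $\epsilon<\epsilon_p$, then every start succeeds. There is a constant $k$, depending neither on $n$ nor on the start, such that all half sets from the $k$th onward are clean.

ii) If $\epsilon>\epsilon_p$, then there is an attractor whose outlier fraction is bounded away from zero.

iii) The DGK start succeeds if $\epsilon<\epsilon_p^{DGK}$. If $\epsilon>\epsilon_p^{DGK}$, it fails, and the outlier fractions of all its half sets are bounded away from zero.

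Equation (2.3) shows what the 25% heuristic omits. A clean majority makes the penalty $g$ positive. But an outlier with small $|y|$ can still be closer than a clean case with large $|y|$, and the term $\Delta/s$ measures this advantage.

## 3 HIGH DIMENSIONS AND MULTIPLE STARTS

Write $u=u_1=\alpha\delta/\epsilon$ for the proportion of the outliers that a state retains. The next lemma shows that in high dimensions one step is governed by $u$ alone, whatever the shape of the current half set. For $a>0$ and $0<u\le1$, put

$$f_a(u)=\Phi\Big(\Phi^{-1}(\alpha)-\frac{\alpha}{\sqrt2\,au}\Big). \tag{3.1}$$

**Lemma 5** (See appendix for proof). Let $\theta\in\mathcal M$ have $u>0$.

i) Assume (S). There is a constant $c\in(0,1)$, depending only on $\alpha$, such that $u'\le u/2$ whenever $\epsilon\le c$ and $p\epsilon^2u\le c$.

ii) Assume (N) with $\epsilon=a/\sqrt p$, and fix $u_*>0$. Then $u'=f_a(u)+o(1)$ as $p\to\infty$, uniformly over $\theta\in\mathcal M$ with $u\ge u_*$.

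The first part gives a guarantee that needs neither normality nor symmetry.

**Theorem 6** (See appendix for proof). Assume (S). There is a constant $c>0$, depending only on $\alpha$, such that the conclusion of Theorem 4i holds whenever $\epsilon\le c/\sqrt p$.

The normal distribution shows that the order $1/\sqrt p$ cannot be improved. Let

$$R(u)=u[\Phi^{-1}(\alpha)-\Phi^{-1}(u)],\qquad a_\alpha=\frac{\alpha}{\sqrt2\,\max_{0<u<\alpha}R(u)}. \tag{3.2}$$

**Theorem 7** (See appendix for proof). Assume (N) with $\alpha$ fixed. As $p\to\infty$,

$$\sqrt p\,\epsilon_p\to a_\alpha\quad\text{and}\quad\sqrt p\,\epsilon_p^{DGK}\to a_\alpha.$$

The constant $a_\alpha$ is strictly decreasing in $\alpha$.

Numerically, $a_{1/2}\approx2.08$ and $a_{2/3}\approx1.64$. So any fixed proportion of shift outliers defeats DGK once $p$ is large enough. In high dimensions, coverage $2n/3$ tolerates fewer shift outliers than coverage $n/2$.

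Above the threshold, several starts can be tried. The function $R$ is strictly concave. For $a>a_\alpha$, the equation $f_a(u)=u$ therefore has two roots $u_-(a)<u_+(a)$, both in $(0,\alpha)$. The smaller root separates success from failure. Let $b=\Phi^{-1}((1+\alpha)/2)$ and

$$\Gamma(t)=\Phi(b-t)-\Phi(-b-t),$$

which decreases from $\alpha$ to 0 on $[0,\infty)$. Define

$$t_a=\Gamma^{-1}(u_-(a)),\qquad I(a)=a\big(1-e^{-t_a^2/2}\big). \tag{3.3}$$

**Theorem 8** (See appendix for proof). Assume (N) with $\epsilon=a/\sqrt p$ and $a>a_\alpha$. Draw $K_p$ elemental starts independently and uniformly, where $(\log K_p)/\sqrt p\to\kappa\in[0,\infty)$. Iterate each to convergence. Let $\pi_{n,p}$ be the probability that the resulting attractor with the smallest determinant is clean.

i) If $\kappa>I(a)$, then $\lim_{p\to\infty}\liminf_{n\to\infty}\pi_{n,p}=1$.

ii) If $\kappa<I(a)$, then $\lim_{p\to\infty}\limsup_{n\to\infty}\pi_{n,p}=0$.

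**Remark 3.** Drawing a clean start takes about $e^{a\sqrt p}$ attempts, and $I(a)<a$. Hence, at the critical number of starts, the successful ones are contaminated. The proof produces such starts: they are nearly singular, and the mean of their outliers is displaced along the thin direction.

The function $I$ is increasing. For $\alpha=1/2$, its limit as $a\downarrow a_{1/2}$ is about $1.25$. So with $\kappa$ below this value, $e^{\kappa\sqrt p}$ elemental starts have the same first order tolerance as one start.

## 4 EXAMPLES

The table gives approximate values of $\epsilon_p$ for $\alpha=1/2$. They were obtained by evaluating (2.3), with the Wilson–Hilferty approximation to chi-square quantiles for $p\ge10$. They are not simulation results, and no proof relies on them.

| $p$ | 2 | 5 | 10 | 20 | 30 | 50 | 100 |
|---|---|---|---|---|---|---|---|
| $\epsilon_p$, any single start | .35 | .34 | .30 | .25 | .23 | .19 | .15 |
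| Formula (1.2), $K=500$ | .50 | .50 | .41 | .24 | .17 | .11 | .06 |

The 25% figure is conservative in low dimensions and stops being valid near $p=21$. From about that dimension onward, one arbitrary start tolerates more than (1.2) predicts for 500 starts. The approach to $2.08/\sqrt p$ is slow, so (2.3) should be used for moderate $p$.

Olive and Hawkins (2005) report experiments with $(p,\epsilon)=(30,0.20)$ and $(50,0.10)$. Both lie below the threshold, the first only narrowly. For comparison, take $p=30$, $\epsilon=0.24$ and $\delta=0.12$. Then

$$q_0\approx29.86,\qquad q_1\approx23.57,\qquad s\approx0.805,\qquad g(\delta)\approx7.20,$$

so $h_\epsilon(\delta)\approx-0.6$. Also $g(\epsilon)\approx2.85<\Delta(\delta)$, so $\delta<\delta_D$. By Theorem 4iii, DGK fails in large samples with 24% outliers in dimension 30, although every limiting half set has a clean majority.

## 5 APPLICATIONS AND CONCLUSIONS

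For normal data, the tolerance of concentration to distant shift outliers has order $1/\sqrt p$. This lies between the order $1/p$ obtained by counting clean starts and the constant suggested by the majority heuristic.

Above the DGK threshold, neither a larger sample nor further steps will help that estimator. In high dimensions, polynomially many elemental starts do not change the first order threshold. These facts support adding a start of a different kind, such as the median ball start of Olive (2004) that Olive and Hawkins (2005) include in their hybrid estimator.

The results let $n\to\infty$ before $p\to\infty$, and they do not say how large $n$ must be. They do not cover clusters with a different dispersion, or the shortcuts by which FMCD software discards starts before convergence.

## APPENDIX: MATHEMATICAL PROOFS

**Proof of Lemma 1.** i) The weights form a weak-* compact set, and the moments are continuous on it. Hence $\mathcal M$ is compact.

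Let $\theta_n\to\theta$, with $\theta$ nonsingular. The distance functions converge uniformly on compact sets. Along a subsequence the cutoffs converge to some $r$, which is finite because $\alpha<1$. The set $\{D^2=r\}$ has probability zero because $d\ge1$. So the selected weights converge almost everywhere to $1\{D^2\le r\}$, which proves continuity.

Write $\theta=(T,C)\in\mathcal M$ and $\Psi(\theta)=(T',C')$. The weight that defines $\theta$ gives $D^2$ the average $p$. The new weight minimizes this average, so

$$\mathrm{tr}(C^{-1}C')+(T'-T)^TC^{-1}(T'-T)\le p.$$

The arithmetic-geometric mean inequality gives $\det C'\le\det C$, with equality only if $(T',C')=(T,C)$.

ii) Log-concave variables have exponential tails, so $\max_{i\le n}|w_{i1}|/L_n\to0$ almost surely. Dividing the first coordinate by $L_n$ leaves the distances unchanged and turns $x_i$ into $v_i+o(1)$, uniformly in $i$.

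Almost surely, the empirical distribution of the $v_i$ converges weakly and its second moments converge. The part of it carried by a half set is therefore tight, with uniformly integrable second moments. Every limit of this part has mass $\alpha$ and is dominated by the law of $v$, so it is given by a weight. This proves the first statement.

If $\theta(H_n)\to\theta$, the rescaled mean and covariance matrix of $H_n$ also tend to $\theta$. As in i), the cutoffs have finite limit points $r$. A limiting weight of $H_n^+$ equals 1 on $\{D^2<r\}$ and 0 on $\{D^2>r\}$. Its state is $\Psi(\theta)$.

iii) Let $H$ have mean and covariance matrix $(T,C)$, and let its clean cases have $(T_0,C_0)$. These cases number at least $(\alpha-\epsilon-o(1))n$. Apply the compactness argument of ii) to the $w_i$. For large $n$, it gives nonrandom bounds on $|T_0|$ and $\|C_0^{-1}\|$, uniformly in $H$. Since

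$$C\succeq(1-\delta(H))\,[C_0+(T_0-T)(T_0-T)^T],$$

every clean case has $D_i\le M(1+|w_i|)$ for a constant $M$. Because $\alpha<1-\epsilon$, the $c_n$th smallest $D_i^2$ is at most a constant $M_1$ for large $n$.

If $\delta(H)\le\delta_c$, the first coordinate alone gives every outlier

$$D_i^2\ge\frac{(1-\delta_c-o(1))^2}{\delta_c+o(1)}.$$

This exceeds $M_1$ if $\delta_c$ is small enough. QED

**Proof of Lemma 2.** i) Use the eigenbasis of $S$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$. The retained part of group $j$ is an ellipsoid $E=\{Q_j\le\rho\}$. Given the other coordinates, the $i$th coordinate is standard normal truncated to an interval centered at $m_{ji}$. Its mean lies strictly between 0 and $m_{ji}$, or is 0 if $m_{ji}=0$. This proves the claims about $m_j'$.

Suppose that $m_j=0$. The second moment matrix of $y$ on $E$ is diagonal, with entries $M_i$, and $M_i=M_k$ if $\sigma_i=\sigma_k$. Now let $\sigma_i>\sigma_k$. At a point with $|y_i|>|y_k|$, exchanging these two coordinates increases $Q_j$. Pairing each such point with its image gives $M_i>M_k$.

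Next substitute $y_l=\sqrt{\sigma_l}\,t_l$. The difference $M_i/\sigma_i-M_k/\sigma_k$ is a positive multiple of

$$\int_{|t|^2\le\rho}(t_i^2-t_k^2)\exp\Big(-\frac12\sum_l\sigma_lt_l^2\Big)dt,$$

which is negative by the same pairing. Thus $M_k<M_i<(\sigma_i/\sigma_k)M_k$. These inequalities survive pooling of the two groups, so the condition number decreases strictly. If $S$ is a multiple of $I$, both ellipsoids are centered balls.

ii) Put $A=(\det S)^{1/d}S^{-1}$ and $\tilde Q_j=(y-m_j)^TA(y-m_j)$. Since $\det A=1$, the ellipsoid $\{\tilde Q_j\le x\}$ has the same volume as the ball $\{|y|^2\le x\}$. It has strictly smaller normal probability unless the two sets coincide. Comparing quantile functions gives

$$\int\tilde Q_j\varphi_j\,d\nu\ge\int_0^{u_j}G_d^{-1}(t)\,dt=d\,G_{d+2}(q_j).$$

Pooling gives $d(\det S)^{1/d}=\mathrm{tr}(AS)\ge d\,s(\delta)$. Equality forces $m_0=m_1=0$ and $A=I$. QED

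**Proof of Proposition 3.** i) The integral formula for $d\,G_{d+2}(q_j)$ in the last proof gives $\partial s/\partial\delta=-\Delta/d$. Differentiate $\log[\delta(1-\delta)s^d]$ to obtain $h_\epsilon$. The quantity $q_0$ is bounded, and $s$ is bounded away from 0 and $\infty$. Finally, $g\to\infty$ at the left end of the domain and $q_1\to\infty$ at the right end.

ii) By Lemma 2i a nonsingular fixed point is radial. By (2.1), the step from $\theta_\delta$ retains centered balls whose squared radii differ by $s(\delta)g(\delta)$. This difference and (2.2) determine the balls. So $\theta_\delta$ is fixed if and only if $\Delta=sg$.

iii) Let $M(q)=E(\chi^2_d\mid\chi^2_d\le q)$, which is increasing. The ratio $M(q)/q$ is the mean of the density on $(0,1)$ proportional to $t^{d/2-1}e^{-qt/2}$, so it is decreasing. Hence $0\le qM'(q)\le M(q)$, where the prime here denotes a derivative. Now

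$$\frac{\Delta}{d\,s}=\frac{q_0-q_1}{N},\qquad N=(1-\delta)M(q_0)+\delta M(q_1).$$

The partial derivative in $q_0$ has the sign of $N-(q_0-q_1)(1-\delta)M'(q_0)$, which is positive. The partial derivative in $q_1$ has the sign of $-N+(q_1-q_0)\delta M'(q_1)$, which is negative.

For fixed $\delta$, increasing $\epsilon$ raises $q_0$ and lowers $q_1$. So $\Delta/s$ increases and $h_\epsilon(\delta)$ decreases. Also $\Delta(\delta)$ increases while $g(\epsilon)$ decreases, which gives the claim about $\delta_D$. QED

**Proof of Theorem 4.** i) Here $h_\epsilon>0$, so $\Psi$ has no nonsingular fixed point. By Lemma 1i and compactness, there is an $\eta>0$ with $\det\Psi(\theta)<\det\theta-\eta$ for all $\theta\in\mathcal M$ with $\delta\ge\delta_c$. By Remark 2, for large $n$ every step from a half set with $\delta(H)\ge\delta_c$ lowers $\det\theta(H)$ by more than $\eta$.

These determinants are nonnegative and uniformly bounded. So a bounded number of steps reaches $\delta(H)<\delta_c$. By Lemma 1iii, all later half sets are clean.

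ii) By Proposition 3iii, $h_\epsilon(\delta_b)<0$ for some $\delta_b$. Minimize $\det\theta$ over the states in $\mathcal M$ with $\delta\ge\delta_b$. By Lemma 2ii each minimizer is a radial state $\theta_\delta$. By Proposition 3i it has $\delta_b<\delta<\epsilon/\alpha$ and $h_\epsilon(\delta)=0$. Hence it is a fixed point of $\Psi$.

Let $H_n$ minimize the sample covariance determinant among half sets with $\delta(H)\ge\delta_b$. Each radial state is a limit of states of half sets, obtained by taking the cases with the smallest $|y_i|$ in each group. Therefore every limit point of $\theta(H_n)$ is one of the minimizers above.

Lemma 1ii now gives $\delta(H_n^+)>\delta_b$ for large $n$. By minimality and Remark 1a, $H_n^+$ has the same mean and covariance matrix as $H_n$. So $H_n^+$ is an attractor.

iii) The state of the full sample tends to $(\epsilon,0,0,I)$. By (2.1), $\Psi$ sends this to the radial state with outlier fraction $\delta_D<\epsilon$. For $0<\delta\le\epsilon$, it sends $\theta_\delta$ to the radial state with outlier fraction

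$$F(\delta)=\Delta^{-1}(s(\delta)g(\delta))<\epsilon.$$

On this interval $s$ and $g$ are positive and decreasing, so $F$ is continuous and nondecreasing. Also $F(\delta)-\delta$ has the sign of $-h_\epsilon(\delta)$.

If $\epsilon<\epsilon_p^{DGK}$, then either $\delta_D=0$ or $h_\epsilon>0$ on $(0,\delta_D]$. So the iterates of $F$ from $\delta_D$ fall below $\delta_c$ in finitely many steps. Apply Lemma 1ii to each of these steps, and then apply Lemma 1iii.

If $\epsilon>\epsilon_p^{DGK}$, Proposition 3iii gives $\delta_b<\delta_D$ with $h_\epsilon(\delta_b)<0$. Then $F$ maps $[\delta_b,\epsilon]$ into $(\delta_b,\epsilon)$. Let $\mathcal U(\eta_1,\eta_2,\eta_3)$ be the compact set of states satisfying

$$\delta_b\le\delta\le\epsilon,\quad\max_j|m_j|\le\eta_1,\quad\mathrm{cond}\,S\le1+\eta_2,\quad|\mathrm{tr}(S)/d-s(\delta)|\le\eta_3.$$

Choose the three positive constants in reverse order, using continuity and compactness each time.

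1. For small $\eta_3$, every image of $\mathcal U(0,0,\eta_3)$ is radial with $\delta_b<\delta'<\epsilon$.
2. For small $\eta_2$, every image of $\mathcal U(0,\eta_2,\eta_3)$ satisfies the first and fourth conditions strictly. It satisfies the third strictly by Lemma 2i.
3. For small $\eta_1$, these three strict conditions persist for images of $\mathcal U=\mathcal U(\eta_1,\eta_2,\eta_3)$. The second condition holds strictly by Lemma 2i.

Thus $\Psi$ maps $\mathcal U$ into its interior. By Lemma 1ii, for large $n$, $\theta(H)\in\mathcal U$ implies $\theta(H^+)\in\mathcal U$. The state of the first DGK half set tends to the interior point $\theta_{\delta_D}$. So all DGK half sets have $\delta(H)\ge\delta_b$. QED

**Proof of Lemma 5.** We may assume that $\epsilon\le\bar\epsilon/2$. Below, $C$ denotes constants depending only on $\alpha$. Then $\delta\le1/2$, and (2.2) keeps $u_0$ and $u_0'$ bounded away from 0 and 1.

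The Cauchy–Schwarz inequality gives $|m_j|^2\le1/u_j$. Under $\varphi_0\nu/u_0$, each one dimensional projection has density at most $1/u_0$ by Remark 1b, and hence has variance at least $u_0^2/12$. So $A=S^{-1}$ satisfies $\|A\|\le C$. Write

$$Q_j=y^TAy-2m_j^TAy+m_j^TAm_j.$$

By (2.1), for some $\rho$ the step retains the clean cases with $Q_0\le\rho$ and the outliers with $Q_1\le\rho-g(\delta)$. Here $|g(\delta)-\alpha/(\epsilon u)|\le2$.

i) We have $A=\int_0^{\|A\|}\Pi_t\,dt$, where $\Pi_t$ projects onto the eigenvectors with eigenvalue above $t$. Remark 1b and Minkowski's inequality give $\mathrm{SD}(y^TAy)\le C\sqrt p$. Therefore

$$\mathrm{Var}\,Q_0\le Cp,\qquad\mathrm{Var}\,Q_1\le C(p+1/u),\qquad EQ_1\ge EQ_0-C.$$

Since $u_0'$ is bounded away from 1, Chebyshev's inequality gives $\rho\le EQ_0+C\sqrt p$.

The hypothesis implies that $\epsilon u\sqrt p\le\sqrt c$. For small $c$ it follows that

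$$EQ_1-(\rho-g)\ge\frac{\alpha}{\epsilon u}-C\sqrt p\ge\frac{\alpha}{2\epsilon u}.$$

A second use of Chebyshev's inequality yields

$$u'\le C\epsilon^2u^2(p+1/u)=C(p\epsilon^2u+\epsilon^2)\,u.$$

This is at most $u/2$ for small $c$.

ii) For symmetric $B$, $\mathrm{Var}(y^TBy)=2\|B\|_F^2$. By duality, $\|\int(yy^T-I)\varphi_j\,d\nu\|_F\le\sqrt2$. Also $\|u_jm_jm_j^T\|_F\le1$. Pooling gives $\|S-I\|_F\le C$, and hence $\|A-I\|_F\le C$. Consequently

$$Q_j-\mathrm{tr}A=(|y|^2-d)+V_j,\qquad (EV_j^2)^{1/2}\le C(1+1/u_j).$$

So for $j=0,1$, the cdf of $(Q_j-\mathrm{tr}A)/\sqrt{2d}$ tends to $\Phi$, uniformly in its argument and over the states considered.

Since $u_0'=\alpha+O(\epsilon)$, we get $(\rho-\mathrm{tr}A)/\sqrt{2d}\to\Phi^{-1}(\alpha)$. Finally, $g(\delta)/\sqrt{2d}=\alpha/(\sqrt2\,au)+o(1)$. QED

**Proof of Theorem 6.** Take $c$ from Lemma 5i. If $\epsilon\le c/\sqrt p$, its conditions hold for every $u\in(0,1]$. By Remark 2, for large $n$ every half set with $\delta(H)\ge\delta_c$ has $\delta(H^+)<2\delta(H)/3$. Lemma 1iii completes the proof. QED

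**Proof of Theorem 7.** For $0<u<1$, the difference $f_a(u)-u$ has the sign of $R(u)-\alpha/(\sqrt2\,a)$. With $x=\Phi^{-1}(u)$,

$$R''(u)=-\frac{2\Phi'(x)+x\Phi(x)}{\Phi'(x)^2}<0,$$

and $R(0+)=R(\alpha)=0$. Let $\epsilon=a/\sqrt p$.

If $a<a_\alpha$, then $f_a(u)<u$ on $(0,1]$. Use Lemma 5i for $u\le c/a^2$ and Lemma 5ii for larger $u$. For large $p$, this gives $u'<u$ for every $\theta\in\mathcal M$ with $u>0$. By Proposition 3, $h_\epsilon$ has no zero and is therefore positive. Hence $\epsilon\le\epsilon_p$.

If $a>a_\alpha$, choose $u_*\in(u_-,u_+)$. Since $f_a$ is increasing and $f_a(u_*)>u_*$, Lemma 5ii shows that for large $p$,

$$\theta\in\mathcal M\text{ and }u\ge u_*\quad\Longrightarrow\quad u'>u_*. \tag{A.1}$$

The limiting DGK start is the state of the constant weight $\varphi_0=\varphi_1=\alpha$, which has $u=\alpha>u_*$. By Lemma 1ii and Remark 2, DGK fails for large $n$. Theorem 4iii gives $\epsilon\ge\epsilon_p^{DGK}$. Since $\epsilon_p\le\epsilon_p^{DGK}$, both limits follow.

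With $\xi=\Phi^{-1}(\alpha)$,

$$\frac1{\sqrt2\,a_\alpha}=\max_{x>0}\frac{x\,\Phi(\xi-x)}{\Phi(\xi)}.$$

This is strictly increasing in $\xi$ because $\Phi$ is strictly log-concave. QED

**Proof of Theorem 8.**

*Step 1: Reduction to the first step.* By Lemma 1, an attractor containing an outlier has $\delta(H)>\delta_c$ and determinant of order $L_n^2$. Clean attractors have bounded determinants. So for large $n$, the output is clean if and only if some start succeeds.

Fix a small $\eta>0$, and take $p$ and then $n$ large. By (A.1) and Remark 2, a half set with $u\ge u_-+\eta$ leads to failure. On $(0,u_--\eta]$, the two parts of Lemma 5 give $u'<u$. By compactness and Remark 2, each sample step in this range lowers $u$ by a fixed amount until $\delta(H)\le\delta_c$. So a half set with $u\le u_--\eta$ leads to success.

As $n\to\infty$, the $K_p$ starts are disjoint with probability tending to one. By exchangeability, we may take them to be the first $K_p$ blocks of $p+1$ cases, which are independent.

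One block contains $J\sim$ Binomial$(p+1,\epsilon)$ outliers. Given $J$ with $1\le J\le p$, its group means and its within group sum of squares matrix $W$ are independent, with

$$m_0\sim N_d\Big(0,\frac{I}{p+1-J}\Big),\qquad m_1\sim N_d\Big(0,\frac IJ\Big),\qquad W\overset{D}{=}ZZ^T,$$

where $Z$ is a $d\times d$ matrix of iid $N(0,1)$ entries.

In this proof, put $A=W^{-1}$ and $Q_j=(y-m_j)^TA(y-m_j)$. By (2.1) and Lemma 1ii, the proportion of outliers retained by the first step converges to

$$U=\nu\Big(Q_1\le\rho+\frac1{p+1-J}-\frac1J\Big),$$

where the cutoff $\rho$ satisfies $|\nu(Q_0\le\rho)-\alpha|\le\epsilon$.

Fix $u\in(0,\alpha)$ and put $t=\Gamma^{-1}(u)$. We show that

$$P(1\le J\le p,\ U\le u)\quad\text{and}\quad P(J\in\{0,p+1\}\text{ or }U\le u)$$

both equal

$$\exp\{-[a(1-e^{-t^2/2})+o(1)]\sqrt p\,\}. \tag{A.2}$$

The theorem then follows by taking $u=u_-\mp2\eta$ and letting $\eta\downarrow0$. Part i) uses the independence of the starts, and part ii) uses the union bound. For fixed $\tau>0$ we will use

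$$Ee^{-\tau J}=[1-\epsilon(1-e^{-\tau})]^{p+1}=\exp\{-a(1-e^{-\tau})\sqrt p+O(1)\}. \tag{A.3}$$

Call an event *negligible* if its probability is $o(e^{-M\sqrt p})$ for every $M$. The event $J>p/2$ is negligible, since its probability is at most $2^{p+1}\epsilon^{p/2}$.

*Step 2: The spectrum of $A$.* Put $\lambda=\|A\|_F$. We claim that outside a negligible event,

$$\lambda\ge1\quad\text{and}\quad\mathrm{tr}A\le Cp^{0.45}\lambda. \tag{A.4}$$

The eigenvalues of $W$ have joint density proportional to $\prod_il_i^{-1/2}e^{-l_i/2}\prod_{i<k}|l_i-l_k|$ (see Edelman 1988). The substitution $l_i\mapsto l_i+1$ gives $P(\min_il_i\ge1)\le e^{-d/2}$. This proves the first claim.

Let $\ell=\lceil p^{0.9}\rceil$. Apply Remark 1f to the first $d-\ell$ columns of $Z$, with $x=\ell/(4\sqrt d)$. Outside an event of probability at most $\exp(-\ell^2/(32d))$, all but $\ell$ eigenvalues of $W$ are at least $\ell^2/(16d)$. Then $\mathrm{tr}A\le\sqrt\ell\,\lambda+16d^2/\ell^2$, which proves the second claim.

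*Step 3: Upper bound.* Fix $\zeta>0$ and $0<t_1<t$. Condition on $J$ with $\zeta\sqrt p\le J\le p/2$, and on a matrix $W$ satisfying (A.4). The estimates below are uniform over these choices.

Let $k=\lfloor p^{1/4}\rfloor$. Write $m_1=m+\tilde m$, where $m$ is the projection of $m_1$ onto the $k$ leading eigenvectors of $A$. The other eigenvalues are at most $\lambda/\sqrt k$. Remark 1e with $x=k^{1/4}\sqrt p$ shows that, outside a negligible event,

$$\tilde m^TA\tilde m\le\frac{2\,\mathrm{tr}A+3\lambda k^{-1/4}\sqrt p}{\zeta\sqrt p}=o(\lambda).$$

Then $|A\tilde m|^2\le\lambda\,\tilde m^TA\tilde m=o(\lambda^2)$.

Put $Q=(y-m)^TA(y-m)$. The difference $Q_1-Q=-2\tilde m^TAy+\tilde m^TA\tilde m$ has $L^2(\nu)$ norm $o(\lambda)$. Also $1/J=o(\lambda)$, while $\mathrm{SD}(Q)\ge\sqrt2\,\lambda$. Remark 1d therefore gives

$$U\ge\nu(B+m)-o(1),\qquad B=\{y:y^TAy\le\rho\}.$$

By Remark 1c, $\nu(B)\ge\nu(Q_0\le\rho)\ge\alpha-\epsilon$. Since $B$ is symmetric,

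$$\nu(B+m)=e^{-|m|^2/2}\int_B\cosh(m^Ty)\,d\nu.$$

Among sets of a given $\nu$-measure, a centered slab orthogonal to $m$ minimizes this integral. Hence $U\ge\Gamma(|m|)-o(1)$. For large $p$, the event $U\le u$ thus forces $|m|\ge t_1$.

Now $J|m|^2\sim\chi^2_k$. Chernoff's bound with parameter $(1-1/p)/2$ gives

$$P(J|m|^2\ge Jt_1^2\mid J,W)\le p^{k/2}e^{-(1-1/p)Jt_1^2/2}=e^{o(\sqrt p)}e^{-Jt_1^2/2}.$$

For $J<\zeta\sqrt p$, including $J=0$, use the trivial bound $1\le e^{\zeta t_1^2\sqrt p/2}e^{-Jt_1^2/2}$. Average over $J$ using (A.3), and then let $\zeta\downarrow0$ and $t_1\uparrow t$. This proves the upper bound in (A.2).

*Step 4: Lower bound.* Fix $t_2>t$ and condition on $J$ with $1\le J\le p/2$. Let $Z_0$ consist of the first $d-1$ columns of $Z$.

The diagonal entries of $(Z_0^TZ_0)^{-1}$ are reciprocals of $\chi^2_2$ variables, and $P(\chi^2_2\le1/d)\le1/(2d)$. So with probability at least $1/2$, this matrix has trace at most $d^2$. Since $W\succeq Z_0Z_0^T$, all eigenvalues of $A$ except the largest are then at most $p^2$.

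Given $Z_0$, the component of the last column of $Z$ orthogonal to the other columns is standard normal. With probability at least $p^{-4}/2$, its absolute value is at most $p^{-4}$. The largest eigenvalue $\lambda_1$ of $A$ is then at least $p^8$. Let $e$ be the corresponding unit eigenvector.

Given $W$, the conditions $|m_0|^2\le3$ and $|e^Tm_0|\le p^{-1/4}$ hold with probability tending to one. Independently, $|e^Tm_1|\ge t_2$ with probability at least a constant times $p^{-1/2}e^{-Jt_2^2/2}$.

On the intersection of these events, $Q_0/\lambda_1=(e^Ty)^2+o(1)$ in $\nu$-probability. Hence $\rho/\lambda_1\to b^2$. Since $Q_1\ge\lambda_1(e^Ty-e^Tm_1)^2$, for large $p$ we have

$$U\le\nu\big((e^Ty-e^Tm_1)^2\le(\rho+1)/\lambda_1\big)\le\Gamma(t_2)+o(1)<u.$$

Therefore $P(U\le u\mid J)\ge p^{-5}e^{-Jt_2^2/2}$ for large $p$. The values $J=0$ and $J>p/2$ contribute a vanishing fraction of (A.3). Average over the remaining values and let $t_2\downarrow t$. This proves the lower bound in (A.2). QED
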